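# Which Actions Must a Log Cover? Minimax Rates and Collection Costs for Offline Learning in Smooth Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For contextual bandits with Hölder rewards of order $\beta\le1$, a log that covers only the optimal action supports the same rate of policy learning as a log that covers every action. We show that this can fail for smoother rewards, and we find what must be covered instead. We assume known smoothness $\beta>1$, a margin exponent $\alpha\le d$, the strong density condition on contexts in $[0,1]^d$, and a fixed number $K\ge3$ of arms. All rates are sharp up to logarithms.

First, we determine the minimax suboptimality for every optimal-action coverage coefficient $C^\star\ge K$ and every nonincreasing lower envelope, at most $1/C^\star$, for the logging probability as a function of the action's gap. Optimal-action coverage matches uniform coverage if and only if $\alpha\beta\le1$. One pessimistic rule attains all these rates on adaptively collected data without knowing the coverage. Second, for $\alpha\beta>1$ we determine the cumulative regret that must be paid to collect a log of a given quality. When also $\alpha<d$, this trade-off has a plateau: the regret budget can grow polynomially before the learned policy improves.

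## 1 Introduction

Pessimistic offline learning rests on the principle that a log only needs to cover a good policy (Jin et al., 2021; Rashidinejad et al., 2021). A recent manuscript (Anonymous, n.d.) confirms this for nonparametric contextual bandits with smoothness $\beta\le1$ and margin exponent $\alpha\le1/\beta$. If $N$ rounds are logged and the optimal action has probability at least $1/C^\star$, the minimax suboptimality is, up to logarithms,

$$(N/C^\star)^{-\frac{\beta(1+\alpha)}{2\beta+d}}.\tag{1}$$

This is also the rate when every action has probability at least $1/C^\star$. In that model, recording suboptimal actions brings nothing.

Smoother rewards raise a new issue. A learner exploits smoothness by pooling observations over a wide neighborhood, but an arm may be optimal, and hence recorded, only on a thin part of that neighborhood. This paper asks which actions a log must then cover, and how much reward it costs to cover them.

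### 1.1 Main contributions

Let $\beta>1$ and $0<\alpha\le d$. Put $\gamma=\operatorname{median}\{\alpha,1,\alpha\beta\}$ and

$$d_\star=d+\alpha\beta-\gamma=\begin{cases}d,&\alpha\le1/\beta,\\ d+\alpha\beta-1,&1/\beta\le\alpha\le1,\\ d+\alpha(\beta-1),&1\le\alpha\le d.\end{cases}$$

Define two accuracy levels,

$$\varepsilon_0(n)=n^{-\beta/(2\beta+d)},\qquad \varepsilon_\star(n)=n^{-\beta/(2\beta+d_\star)}.$$

The following statements hold up to logarithms, for $K\ge3$ and under the assumptions of Section 2.

**The minimax rate for every coverage profile.** Suppose that the optimal action has logging probability at least $1/C^\star$, where $C^\star\ge K$. Suppose also that an action with gap $t$ has probability at least $\psi(t)$, where $\psi\le1/C^\star$ is nonincreasing and may vanish. The minimax suboptimality is

$$\min\{\varepsilon_\star(N/C^\star),\ \varepsilon_\psi\}^{1+\alpha},\qquad \varepsilon_\psi=\inf_{0<t\le1}\Big\{t^\beta+\big(N\psi(t)\,t^d\big)^{-1/2}\Big\}.\tag{2}$$

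With optimal-action coverage alone, $d_\star$ therefore replaces $d$ in (1). For $\alpha=1$ and $\beta\to\infty$, the exponent tends to $2/3$, while under uniform coverage it tends to $1$. When $\alpha\beta>1$, recovering (1) requires covering actions whose gap is as large as $\varepsilon_0^{1/\beta}$. This is polynomially larger than the accuracy $\varepsilon_0$ being sought.

**The cost of a better log.** Let $\alpha\beta>1$, and let the learner collect the data. For $\varepsilon$ between $\varepsilon_0(N)$ and $\varepsilon_\star(N)$, and away from these endpoints by logarithmic factors, the smallest cumulative regret compatible with suboptimality $\varepsilon^{1+\alpha}$ is

$$\Lambda(\varepsilon)=\varepsilon^{-2-(d-\gamma)/\beta}\,(N\varepsilon^2)^{-1/d}.\tag{3}$$

For $\alpha<d$, even the lowest value $\Lambda(\varepsilon_\star(N))$ is polynomially larger than the regret of an optimistic algorithm that already achieves accuracy $\varepsilon_\star(N)$.

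### 1.2 Related work

**Nonparametric contextual bandits.** Rigollet & Zeevi (2010) and Perchet & Rigollet (2013) obtained the online rates for $\beta\le1$. Cai et al. (2024) added uniformly covering offline data. Hu et al. (2022) treated $\beta>1$, assuming that each arm's optimal region is regular. Their Theorem 4 shows that online regret can be larger without this assumption, so the observation that thin regions are an obstacle is theirs. We make no such assumption, and our subject is the policy learned from the log.

**Offline policy learning.** The closest work is Anonymous (n.d.), whose model we adopt and whose results require $\beta\le1$. Jin et al. (2022) study pessimism without uniform overlap for policy classes of finite Natarajan dimension. Mou et al. (2023) and Khan et al. (2023) use smoothness in place of overlap for policy evaluation. The quantity $\varepsilon_\psi$ has the form of a pointwise regression rate under a degenerate design (Gaïffas, 2005).

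**Regret versus learning.** The conflict between cumulative and simple regret goes back to Bubeck et al. (2009). Krishnamurthy et al. (2023) study it with contexts, and arXiv:2612.06557 trades regret against interval length, including for Hölder bandits with $\beta\le1$. We know of no earlier version of (2) or (3).

**Techniques.** Storing only informative observations is an idea from linear bandits and online regression (Auer, 2002; Strehl & Littman, 2007). Our geometric argument uses a local scale in the style of Fefferman & Phong (1978), and Yomdin's (1984) idea of counting zeros along a cone of directions.

## 2 Problem setup

The vectors $(X_i,Y_i^{(1)},\dots,Y_i^{(K)})$, $i\le N$, are i.i.d. Contexts have law $P_X$ with support $\mathcal X\subseteq[0,1]^d$. Rewards lie in $[0,1]$ and satisfy $\mathbb E[Y_i^{(a)}\mid X_i]=f_a(X_i)$. In round $i$, an action $A_i\sim\mu_i(\cdot\mid X_i,\mathcal F_{i-1})$ is drawn, where $\mathcal F_{i-1}$ is the history, and $(X_i,A_i,Y_i^{(A_i)})$ is recorded.

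Let $g_a=\max_bf_b-f_a$ be the gap of arm $a$. Let $g(x)$ be the smallest positive value among the $g_a(x)$, or zero if there is none. For a learned policy $\hat\pi$ and a fresh context $X$, define

$$\mathrm{SubOpt}=\mathbb E\,g_{\hat\pi(X)}(X),\qquad \mathrm{Reg}=\mathbb E\sum_{i\le N}g_{A_i}(X_i).$$

Distances are in the sup norm, and $B(x,r)$ is the closed cube of radius $r$ around $x$.

### 2.1 Assumptions

**Assumption 2.1 (Smoothness).** Let $\beta>1$ and $\ell=\lceil\beta\rceil-1$. Each $f_a$ is defined on $\mathbb R^d$. Its partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

In particular, each $g_a$ is $2dL$-Lipschitz.

**Assumption 2.2 (Margin).** For some $0<\alpha\le d$ and all $\delta>0$, we have $P_X(0<g\le\delta)\le C_\alpha\delta^\alpha$.

**Assumption 2.3 (Strong density).** $P_X$ has a density bounded by $\bar c$, and $P_X(B(x,r))\ge\underline c\,r^d$ for all $x\in\mathcal X$ and $r\le1$.

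This is the condition of Audibert & Tsybakov (2007), in the form we need. It holds for any density bounded above and below on the cube. The regime $\alpha\beta>1$ is a common one: two linear rewards that cross have $\alpha=1$ and satisfy Assumption 2.1 for every $\beta$.

Write $\mathcal F(\alpha,\beta)$ for the resulting class. The symbols $\lesssim$ and $O$ hide constants depending on $\alpha,\beta,d,K,L,C_\alpha,\underline c,\bar c$, and $\widetilde O$, $\widetilde\Omega$ also hide powers of $\log N$. We take $N$ larger than such a constant. In lower bounds, $C_\alpha$, $\bar c$ and $1/\underline c$ are assumed to exceed a constant depending on $\alpha,\beta,d,L$.

### 2.2 Coverage profiles

Let $\bar\mu(a\mid x)=N^{-1}\sum_i\mu_i(a\mid x,\mathcal F_{i-1})$.

**Definition 2.4.** Let $1\le C^\star\le N$, and let $\psi:[0,\infty)\to[0,1/C^\star]$ be nonincreasing. A log has coverage $(C^\star,\psi)$ if, almost surely, for all $x\in\mathcal X$ and all arms $a$,

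$$\sum_{b:\,g_b(x)=0}\bar\mu(b\mid x)\ge\frac1{C^\star},\qquad \bar\mu(a\mid x)\ge\psi(g_a(x)).$$

We write $\mathcal F(\alpha,\beta,C^\star,\psi)$ for the instances in $\mathcal F(\alpha,\beta)$ paired with such logs. The choice $\psi\equiv0$ is optimal-action coverage, for which $\varepsilon_\psi=\infty$. The choice $\psi\equiv1/C^\star$ is uniform coverage.

## 3 Minimax rates

Our estimator runs a local polynomial regression for every arm $a$ and every dyadic cell $Q\subseteq[0,1]^d$ of side $h=h_Q\in[N^{-2},1]$. Let $x_Q$ be the center of $Q$ and $Q^+=B(x_Q,3h/2)$. The features are

$$\phi_Q(x)=\big(((x-x_Q)/(2h))^\nu\big)_{|\nu|\le\ell}.$$

The regression $(a,Q)$ keeps a matrix $V$, initially $I$, and a vector $v$, initially $0$. These define

$$\hat f_{a,Q}=\phi_Q^\top V^{-1}v,\qquad \sigma_{a,Q}=(\phi_Q^\top V^{-1}\phi_Q)^{1/2},\qquad U_{a,Q}=\{x\in Q^+:\sigma_{a,Q}(x)>h^\beta\}.$$

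We call $U_{a,Q}$ the *unresolved set*. With $\kappa=C_0\sqrt{\log N}$ for a large constant $C_0$, the confidence bands are

$$\underline f_a(x)=\max_{Q:\,x\in Q^+}\big\{\hat f_{a,Q}(x)-\kappa(\sigma_{a,Q}(x)+h_Q^\beta)\big\},$$

$$\overline f_a(x)=\min_{Q:\,x\in Q^+}\big\{\hat f_{a,Q}(x)+\kappa(\sigma_{a,Q}(x)+h_Q^\beta)\big\}.$$

> **Algorithm 1: Filtered local polynomials with a lower confidence bound**
>
> 1. For $i=1,\dots,N$ and each $Q$ with $X_i\in U_{A_i,Q}$, store round $i$ in regression $(A_i,Q)$. That is, add $\phi_Q(X_i)\phi_Q(X_i)^\top$ to $V$ and $Y_i^{(A_i)}\phi_Q(X_i)$ to $v$.
> 2. Return $\hat\pi(x)\in\arg\max_a\underline f_a(x)$.

The filter in line 1 prevents heavily sampled parts of a cell from amplifying the approximation error elsewhere. The algorithm does not use $\alpha$, $C^\star$, $\psi$, $P_X$ or the logging probabilities.

**Theorem 3.1.** *For $K\ge2$ and every $(C^\star,\psi)$, Algorithm 1 satisfies*

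$$\sup_{\mathcal F(\alpha,\beta,C^\star,\psi)}\mathrm{SubOpt}\le\widetilde O\Big(\min\{\varepsilon_\star(N/C^\star),\varepsilon_\psi\}^{1+\alpha}\Big).$$

The proof is in Section 5.1. The matching lower bound uses i.i.d. logs.

**Theorem 3.2.** *Let $K\ge3$ and $C^\star\ge K$. Every learner, even one that knows $P_X$ and the logging policy, satisfies*

$$\sup_{\mathcal F(\alpha,\beta,C^\star,\psi)}\mathrm{SubOpt}\gtrsim\min\Big\{\varepsilon_\star(N/C^\star),\ \frac{\varepsilon_\psi}{\sqrt{\log N}}\Big\}^{1+\alpha}.$$

*If $\psi\equiv0$ and $\alpha\le1$, this holds with $P_X$ uniform on $[0,1]^d$. It also holds for $K=2$ if $\alpha\beta\le1$, or if $\psi\equiv0$ and $\alpha=1$.*

The proof is in Appendix B. Evaluating $\varepsilon_\psi$ gives the following special cases.

**Corollary 3.3.** *Let $K\ge3$, $C^\star\ge K$ and $n=N/C^\star$. Up to logarithms, the minimax suboptimality is $\varepsilon^{1+\alpha}$, with $\varepsilon$ as follows.*

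| Actions covered | $\psi(t)$ | $\varepsilon$ |
|---|---|---|
| Optimal only | $0$ | $\varepsilon_\star(n)$ |
| All | $1/C^\star$ | $\varepsilon_0(n)$ |
| All, with floor $\eta\in[1/N,1/C^\star]$ | $\eta$ | $\min\{\varepsilon_\star(n),\varepsilon_0(N\eta)\}$ |
| Gap at most $\tau\le1$ | $\mathbf 1\{t\le\tau\}/C^\star$ | $\min\{\varepsilon_\star(n),\max\{\varepsilon_0(n),(n\tau^d)^{-1/2}\}\}$ |

The first two rows agree exactly when $\alpha\beta\le1$. Otherwise the last row has two thresholds. Covering near-optimal actions is useless while $\tau\le\varepsilon_\star(n)^{d_\star/(\beta d)}$. It is as good as covering all actions once $\tau\ge\varepsilon_0(n)^{1/\beta}$.

## 4 The cost of coverage

Now let the learner choose the actions as well as the final policy. We call such a learner a *design*. Throughout this section, $\varepsilon_0=\varepsilon_0(N)$ and $\varepsilon_\star=\varepsilon_\star(N)$.

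Our designs update the regressions of Algorithm 1 after each round. An *optimistic round* plays $A_i\in\arg\max_a\overline f_a(X_i)$. To do better than optimism, Algorithm 2 also plays an arm near the places where it might be optimal.

> **Algorithm 2: Exploration on patches, with target accuracy $\varepsilon$**
>
> 1. Choose $h=2^{-J}$ with $h^\beta\le\varepsilon<(2h)^\beta$. Set $t=(C_3\log^2N/(Nh^{2\beta}))^{1/d}$ for a large constant $C_3$. Use $J+2$ phases of $\lfloor N/(J+2)\rfloor$ rounds, and play any leftover rounds optimistically.
> 2. Play the initial phase optimistically. Each context $z$ seen in it defines a patch $P=B(z,t)$. Let $Q_j(P)$ be the cell of side $h_j=2^{-j}$ containing $z$. Initially all arms are active on all patches.
> 3. In each round of phase $j=0,\dots,J$, call arm $a$ *requested* if $X_i\in P\cap U_{a,Q_j(P)}$ for some patch $P$ on which $a$ is active. Play a uniformly chosen requested arm if there is one. Otherwise play optimistically.
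> 4. After each phase $j$, deactivate $a$ on $P$ if $\overline f_a<\max_b\underline f_b$ everywhere on $P$.
> 5. Return $\hat\pi(x)\in\arg\max_a\underline f_a(x)$.

**Theorem 4.1.** *Let $K\ge2$. The following bounds hold uniformly over $\mathcal F(\alpha,\beta)$.*

*(a) Playing optimistically throughout, and returning the rule used in a uniformly random round, gives $\mathrm{Reg}=\widetilde O(N\varepsilon_\star^{1+\alpha})$ and $\mathrm{SubOpt}=\widetilde O(\varepsilon_\star^{1+\alpha})$.*

*(b) There is a constant $C_2$ such that, for $C_2\,\varepsilon_0\log N\le\varepsilon\le\varepsilon_\star$, Algorithm 2 gives $\mathrm{Reg}=\widetilde O(\Lambda(\varepsilon))$ and $\mathrm{SubOpt}=\widetilde O(\varepsilon^{1+\alpha})$.*

The proof is in Section 5.2. No design improves on this trade-off.

**Theorem 4.2.** *Let $K\ge3$ and $\alpha\beta>1$. There is a constant $c>0$ with the following property. If a design has $\sup_{\mathcal F(\alpha,\beta)}\mathrm{SubOpt}\le\varepsilon^{1+\alpha}$ for some $\varepsilon\le c\,\varepsilon_\star$, then*

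$$\varepsilon\gtrsim\varepsilon_0\qquad\text{and}\qquad\sup_{\mathcal F(\alpha,\beta)}\mathrm{Reg}\gtrsim\Lambda(\varepsilon).$$

The proof is in Appendix B. To see the plateau, note that $d\le d_\star\le\beta d$, with $d_\star<\beta d$ when $\alpha<d$, and that

$$\frac{\Lambda(\varepsilon_\star)}{N\varepsilon_\star^{1+\alpha}}=N^{\frac{\beta d-d_\star}{d(2\beta+d_\star)}}.\tag{4}$$

For example, take $d=2$, $\beta=3$ and $\alpha=1$, and ignore logarithms.

- Regret $N^{2/5}$ buys suboptimality $N^{-3/5}$.
- No regret budget up to $N^{1/2}$ buys anything better.
- A budget $R\in[N^{1/2},N^{3/4}]$ buys exactly $(R\sqrt N)^{-3/5}$.
- Budgets beyond $N^{3/4}$ bring no further gain.

## 5 Proof of main results

The upper bounds rest on three lemmas, proved in Appendix A. The first counts the cells in which a mistake of a given size can occur. For a constant $c_0$ fixed in Lemma A.1, define

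$$Z(r)=\big\{x\in\mathbb R^d:\ \operatorname{dist}(x,\mathcal X)\le c_0r/2,\ \ r^\beta\le g_a(x)\le(2r)^\beta\text{ for some }a\big\}.$$

The margin condition gives $P_X(Z(r))\lesssim r^{\alpha\beta}$. Because $Z(r)$ can be thin, its covering number can be much larger than this mass suggests.

**Lemma 5.1.** *For $0<r\le1$, the set $Z(r)$ can be covered by $O(r^{\gamma-d}\log^{K-1}(e/r))$ cubes of radius $r$.*

The other two lemmas hold for any method of data collection.

**Lemma 5.2.** *A regression at scale $h$ stores at most $B_h=O(h^{-2\beta}\log N)$ rounds. On an event $\mathcal E$ of probability at least $1-N^{-d-1}$, we have $\underline f_a\le f_a\le\overline f_a$ for all arms, at all times, wherever the bands are defined.*

**Lemma 5.3.** *Fix a block of consecutive rounds. Let an arm $a$, a cell $Q$ of side $h$, and a cube $P=B(z,t)\subseteq Q^+$ with $z\in\mathcal X$ and $t\le1$ be determined before the block. Suppose that almost surely*

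$$\sum_{i\in\text{block}}\mu_i(a\mid x,\mathcal F_{i-1})\ge n$$

*for every $x\in P\cap\mathcal X$ that is still in $U_{a,Q}$ at the end of the block. There is a constant $C_1$ such that, if $nt^d\ge C_1h^{-2\beta}\log N$, then with probability at least $1-N^{-d-3}$ we have $\sigma_{a,Q}\lesssim h^\beta$ on all of $P$ after the block.*

The functions $\sigma_{a,Q}$, and hence the sets $U_{a,Q}$, only decrease over time. The width $W_a=\overline f_a-\underline f_a$ satisfies

$$W_a\le2\kappa(\sigma_{a,Q}+h_Q^\beta)\quad\text{on }Q^+.\tag{5}$$

On $\mathcal E$, the pessimistic choice at $x$ loses at most $W_a(x)$ for *every optimal* arm $a$. The optimistic choice loses at most $W_a(x)$ for the *chosen* arm $a$.

For dyadic $r\le1/2$, say that a loss has *level* $r$ if it lies in $(r^\beta,(2r)^\beta]$. Such losses occur only in $Z(r)$. For $1\le n\le N$,

$$r^\beta\min\{r^{\alpha\beta},\ r^{\gamma-d-2\beta}/n\}\le\varepsilon_\star(n)^{1+\alpha}.\tag{6}$$

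Indeed, after multiplication by $r^\beta$, the first term increases in $r$, the second decreases, and they meet at $r^\beta=\varepsilon_\star(n)$.

The levels $r<1/N$ contribute $O(N^{-\beta(1+\alpha)})$ per context, and failure events have probability $O(N^{-d-1})$. Both are negligible in every bound below. For each of the remaining $O(\log N)$ levels, let $h(r)$ be the largest dyadic number with $4\kappa h(r)^\beta\le r^\beta$. Then $h(r)\ge N^{-2}$. By Lemma 5.1, the family $\mathcal Q_r$ of cells of side $h(r)$ meeting $Z(r)$ has size $\widetilde O(r^{\gamma-d})$.

### 5.1 Proof of Theorem 3.1

#### 5.1.1 The bound from optimal-action coverage

Fix $(a,Q)$. Let $U^i$ be its unresolved set before round $i$, and $U_{a,Q}\subseteq U^i$ the final one. The conditional probability that round $i$ is stored equals $\int_{U^i}\mu_i(a\mid x,\mathcal F_{i-1})\,dP_X$. Summing over $i$ and using Lemma 5.2 gives

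$$N\,\mathbb E\int_{U_{a,Q}}\bar\mu(a\mid x)\,dP_X\le B_{h_Q}.\tag{7}$$

Suppose that $\mathcal E$ holds and that $\hat\pi$ has a loss of level $r$ at $x\in\mathcal X$. Let $Q\in\mathcal Q_r$ contain $x$. By (5), $x\in U_{a,Q}$ for every arm $a$ that is optimal at $x$. Coverage then gives

$$1\le C^\star\sum_a\bar\mu(a\mid x)\,\mathbf 1\{x\in U_{a,Q}\}.$$

We integrate this inequality and apply (7). On $\mathcal E$, the expected mass of contexts with a loss of level $r$ is at most

$$\frac{C^\star}{N}\,K\,|\mathcal Q_r|\,B_{h(r)}=\widetilde O\Big(\frac{r^{\gamma-d-2\beta}}{N/C^\star}\Big).$$

This mass is also $O(r^{\alpha\beta})$. Summing (6) over levels, with $n=N/C^\star$, yields $\mathrm{SubOpt}=\widetilde O(\varepsilon_\star(N/C^\star)^{1+\alpha})$.

#### 5.1.2 The bound from the profile

Assume $\varepsilon_\psi\le1$, since otherwise there is nothing to prove. Note that $\varepsilon_\psi\ge N^{-1/2}$. Choose $t$ attaining the infimum in (2) within a factor of two. Choose a dyadic $h$ with $h^\beta\asymp C\varepsilon_\psi\sqrt{\log N}$ for a large constant $C$, so that $h\ge t$. If $h>1$, the claim is trivial.

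Put $t'=t/(1+4dL)$. Cover $\mathcal X$ by $O(t^{-d})=O(N)$ cubes $P$ of radius $t'$ centered in $\mathcal X$. Each $P$ lies in $Q^+$, where $Q$ is the cell of side $h$ containing its center.

If arm $a$ is optimal somewhere in $P$, then $g_a\le t$ on $P$. Hence $N\bar\mu(a\mid x)\ge N\psi(t)$ on $P\cap\mathcal X$. Moreover,

$$N\psi(t)\,t'^d\gtrsim\varepsilon_\psi^{-2}\asymp C^2h^{-2\beta}\log N,$$

so Lemma 5.3 applies when $C$ is large. By a union bound and (5), the loss of $\hat\pi$ is $O(\kappa h^\beta)$ throughout $\mathcal X$, outside a negligible event. The margin condition gives $\mathrm{SubOpt}\lesssim(\kappa h^\beta)^{1+\alpha}=\widetilde O(\varepsilon_\psi^{1+\alpha})$. ∎

### 5.2 Proof of Theorem 4.1

#### 5.2.1 Optimistic rounds

On $\mathcal E$, an optimistic round with a loss of level $r$ is stored by a regression $(A_i,Q)$ with $Q\in\mathcal Q_r$, by (5). There are therefore at most $K|\mathcal Q_r|B_{h(r)}=\widetilde O(r^{\gamma-d-2\beta})$ such rounds. Their expected number is also at most $NP_X(Z(r))\lesssim Nr^{\alpha\beta}$.

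By (6) with $n=N$, optimistic rounds cost $\widetilde O(N\varepsilon_\star^{1+\alpha})$ in total, whatever happens in other rounds. This proves (a), because the rule from a random round has suboptimality $\mathrm{Reg}/N$.

#### 5.2.2 Suboptimality of Algorithm 2

For large $C_2$ we have $t\le h$, so $P\subseteq Q_j(P)^+$ for every $j$. Each phase has $\gtrsim N/\log N$ rounds.

Cover $\mathcal X$ by $O(N)$ cubes of radius $t/2$ centered in $\mathcal X$. Each has mass $\gtrsim C_3\log^2N/N$. For large $C_3$, each receives a context in the initial phase, outside a negligible event. The patches then cover $\mathcal X$.

A requested arm is played with probability at least $1/K$. So Lemma 5.3 applies to every phase $j$, patch $P$, and arm $a$ active on $P$ during that phase, with $n\gtrsim N/\log N$. Outside a negligible event, for all such triples,

$$W_a\lesssim\kappa h_j^\beta\quad\text{on }P,\text{ from the end of phase }j\text{ onward}.\tag{8}$$

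On $\mathcal E$, an arm that is optimal somewhere in $P$ is never deactivated there. By (8) with $j=J$, the final policy loses $O(\kappa h^\beta)$ throughout $\mathcal X$. The margin condition gives $\mathrm{SubOpt}=\widetilde O(\varepsilon^{1+\alpha})$.

#### 5.2.3 Regret of requested rounds

Let $r_j=C\kappa^{1/\beta}h_j$ for a large constant $C$. A requested play in phase $j$ is stored by the regression $(a,Q_j(P))$ that requested it. If $r_j>1$, which includes $j=0$, the phase therefore has only $\widetilde O(1)$ requested plays.

Suppose $r_j\le1$, and let $a$ be active on $P$ in phase $j$. At the end of phase $j-1$, some $y\in P$ satisfied $\overline f_a(y)\ge\underline f_b(y)$, where $b$ is optimal at $y$. Both arms were active, so (8) gives

$$g_a(y)\le W_a(y)+W_b(y)\le r_j^\beta.$$

Consider a requested play of $a$ at $X_i\in P$. There are two cases.

*Case $g_a(X_i)>r_j^\beta$.* The segment from $y$ to $X_i$ contains a point with $g_a=r_j^\beta$. This point is within $t\le c_0r_j/2$ of $\mathcal X$, so it belongs to $Z(r_j)$. By Lemma 5.1, only $\widetilde O(h_j^{\gamma-d})$ cells $Q_j(P)$ arise in this way. Each accounts for at most $KB_{h_j}$ plays, and each play costs $O(r_j^\beta+t)$ by Lipschitz continuity. Over all phases, the cost is

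$$\widetilde O\big(h^{\gamma-d-2\beta}(h^\beta+t)\big).\tag{9}$$

*Case $0<g_a(X_i)\le r_j^\beta$.* The loss has some level $r\le r_j=\widetilde O(h_j)$. Only $\widetilde O(r^{\gamma-d})$ cells $Q$ of side $h_j$ have $Q^+$ meeting $Z(r)$, and $B_{h_j}=\widetilde O(r^{-2\beta})$. These are the counts used in Section 5.2.1, so the cost is $\widetilde O(N\varepsilon_\star^{1+\alpha})$.

Since $\varepsilon\le\varepsilon_\star$, we have $Nh^{2\beta+d_\star}\le1$, and hence $t\ge h^{d_\star/d}\ge h^\beta$. So (9) is $\widetilde O(\Lambda(\varepsilon))$. Finally, (4) gives $N\varepsilon_\star^{1+\alpha}\le\Lambda(\varepsilon_\star)\le\Lambda(\varepsilon)$. This proves (b). ∎

## 6 Discussion

For smooth rewards and at least three arms, the product $\alpha\beta$ decides whether covering the optimal action is enough. When it exceeds one, suboptimal actions carry useful information. Formula (2) says which of them matter, and formula (3) says what they cost.

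The upper bounds hold for two arms, but we have matched them there only in the cases listed in Theorem 3.2. When $\alpha\beta>1$, the lower bounds for general $\psi$ and for designs use supports with corners. Assumption 2.3 allows these, and the rates may be better when the support is the whole cube. Our algorithms also require knowledge of the smoothness, and we have not optimized the logarithmic factors.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under review, n.d.
- J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
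- S. Bubeck, R. Munos, G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.
- C. Cai, T. T. Cai, H. Li. Transfer learning for contextual multi-armed bandits. *Ann. Statist.*, 2024.
- C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 1978.
- S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 2005.
- Y. Hu, N. Kallus, X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Oper. Res.*, 2022.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
- Y. Jin, Z. Ren, Z. Yang, Z. Wang. Policy learning "without" overlap. arXiv:2212.09900, 2022.
- S. Khan, M. Saveski, J. Ugander. Off-policy evaluation beyond overlap. arXiv:2305.11812, 2023.
- S. K. Krishnamurthy, R. Zhan, S. Athey, E. Brunskill. Proportional response: Contextual bandits for simple and cumulative regret minimization. *NeurIPS*, 2023.
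- W. Mou, P. Ding, M. Wainwright, P. Bartlett. Kernel-based off-policy estimation without overlap. arXiv:2301.06240, 2023.
- Optimal regret-inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.
- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. *Ann. Statist.*, 2013.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning. *NeurIPS*, 2021.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- A. Strehl, M. Littman. Online linear regression and its application to model-based reinforcement learning. *NeurIPS*, 2007.
- Y. Yomdin. The set of zeroes of an "almost polynomial" function. *Proc. AMS*, 1984.

## A Proof of helper lemmas

### A.1 A local covering bound

For a difference $D=f_a-f_b$, define its local scale

$$\rho_D(x)=\max_{0\le|\nu|\le\ell}|\partial^\nu D(x)|^{1/(\beta-|\nu|)}.$$

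By Taylor's formula,

$$\rho_D(x)\le H\quad\Longrightarrow\quad|D|\lesssim H^\beta\ \text{ on }B(x,H).\tag{10}$$

**Lemma A.1.** *There is a constant $c_0\in(0,1/2]$ with the following property. If $H=\rho_D(x)>0$ and $0<r\le H$, then $\{y\in B(x,c_0H):|D(y)|\le r^\beta\}$ can be covered by $O((H/r)^{d-1})$ cubes of radius $r$. In particular, $D\ne0$ almost everywhere on $B(x,c_0H)$.*

*Proof.* Put $F(z)=H^{-\beta}D(x+Hz)$ and $s=r/H$. We may assume that $s$ is below a small constant. All derivatives of $F$ of order at most $\ell$ are bounded by $1$ at the origin, and on $B(0,1)$ they differ from their values at the origin by $O(|z|^{\beta-\ell})$. One of them, of order $k$, has absolute value $1$ at the origin. If $k=0$, then $|F|\ge1/2$ near the origin and the set is empty.

Let $k\ge1$. By equivalence of norms on homogeneous polynomials, some unit vector $u$ has $|\partial_u^kF(0)|\ge c_1$, where $c_1>0$ is a constant. We may assume that this derivative is positive. Extend $u$ to an orthonormal basis $u,e_2,\dots,e_d$, and put $u_1=u$ and $u_i=u+\theta e_i$ for $i\ge2$. If the constants $\theta$ and $c_0$ are small, then

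$$\partial_{u_{i_1}}\cdots\partial_{u_{i_k}}F\ge c_1/4\quad\text{on }B(0,2c_0),\text{ for all }i_1,\dots,i_k.\tag{11}$$

Tile space by parallelepipeds with edges $su_1,\dots,su_d$, and consider the tiles meeting $B(0,c_0)$. They lie in $B(0,2c_0)$, and their edges lie on $O(s^{1-d})$ lines.

Let $\mathcal G_0=\{F-s^\beta,F+s^\beta\}$. For $1\le j\le k$, let $\mathcal G_j$ consist of the $j$-fold derivatives of $F$ in the directions $u_i$. By (11) and Rolle's theorem, each of these functions has at most $k$ zeros on each of the lines, within $B(0,2c_0)$. So only $O(s^{1-d})$ tiles have such a zero on an edge.

On any other tile, none of these functions vanishes. We prove this by downward induction on $j$, the case $j=k$ being (11). If no member of $\mathcal G_{j+1}$ vanishes on the tile, then each $G\in\mathcal G_j$ is monotone in every tile coordinate, so it attains its extremes at vertices. It has a single sign on the connected union of the edges, and hence on the tile.

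On such a tile, either $|F|>s^\beta$ everywhere or $|F|<s^\beta$ everywhere. In the second case, a $k$-th finite difference along an edge gives $(c_1/4)(s/k)^k\le2^ks^\beta$. This is impossible for small $s$, because $k<\beta$. The covering bound follows, and letting $r\to0$ gives the last claim. ∎

### A.2 Proof of Lemma 5.1

For a set $S$ of at least two arms, let $\rho_S=\max_{a,b\in S}\rho_{f_a-f_b}$ and

$$E_S(r)=\Big\{x:\ \operatorname{dist}(x,\mathcal X)\le c_0r/2,\ \ \max_{a\in S}g_a(x)\le(2r)^\beta,\ \ \rho_S(x)\ge r\Big\}.$$

Pairing the arm in the definition of $Z(r)$ with an optimal arm shows that $Z(r)\subseteq\bigcup_{|S|=2}E_S(r)$.

**A counting bound.** Let $r\le H\le1$. Suppose that $x\in E_S(r)$, that $\rho_S(x)\ge H$, and that $\max_{a\in S}g_a\le\delta$ on $B(x,c_0H)$. By Lemma A.1, two arms of $S$ have different rewards almost everywhere on this cube, so $0<g\le\delta$ almost everywhere on it. The cube contains a cube of radius $c_0H/2$ centered in $\mathcal X$, so it has mass $\gtrsim H^d$. By bounded overlap and the margin condition,

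$$\text{any }c_0H\text{-separated set of such points has size }O(\delta^\alpha H^{-d}).\tag{12}$$

**The case $\alpha\ge1$.** Take $H=r$. Lipschitz continuity allows $\delta=O(r)$ at every point of $E_S(r)$. A maximal separated set then gives a cover of size $O(r^{\alpha-d})$, and here $\gamma=\alpha$.

**The case $\alpha<1$.** Now $\gamma=\min\{\alpha\beta,1\}$. We show by downward induction on $|S|$ that, for all $r\le1$, the set $E_S(r)$ is covered by $O(r^{\gamma-d}\log^{K+1-|S|}(e/r))$ cubes of radius $r$.

Split $E_S(r)$ into the pieces where $H\le\rho_S<2H$, for $H=r,2r,4r,\dots$. The function $\rho_S$ is bounded near $\mathcal X$, so there are $O(\log(e/r))$ nonempty pieces, all with $H\lesssim1$. In one piece, take a maximal $c_0H$-separated set $x_1,\dots,x_m$.

Apply Lemma A.1, with $2r$ in place of $r$, to a pair of arms attaining $\rho_S(x_i)$. It shows that $E_S(r)\cap B(x_i,c_0H)$ is covered by $O((H/r)^{d-1})$ cubes of radius $r$. (This is trivial if $2r>\rho_S(x_i)$.) It now suffices to prove

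$$m\lesssim H^{\gamma-d}\log^{K-|S|}(e/r),\tag{13}$$

because $(H/r)^{d-1}H^{\gamma-d}\le r^{\gamma-d}$ when $\gamma\le1$ and $H\ge r$.

By (10), there is a constant $\Gamma\ge3$ such that $|f_a-f_b|\le(\Gamma H)^\beta$ on $B(x_i,c_0H)$ for all $a,b\in S$. If $\Gamma H>1$, then $m=O(1)$ and (13) holds. Otherwise put $G=\min_{a\in S}g_a$, and note that $G(x_i)\le(\Gamma H)^\beta$. Each $x_i$ is of one of two types.

*Type 1: $G<(\Gamma H)^\beta$ throughout $B(x_i,c_0H)$.* Then $\max_{a\in S}g_a\le2(\Gamma H)^\beta$ on this cube. By (12), there are $O(H^{\alpha\beta-d})=O(H^{\gamma-d})$ such points. When $S$ contains all the arms, $G\equiv0$ and every point has this type, which starts the induction.

*Type 2: $G(z)=(\Gamma H)^\beta$ for some $z\in B(x_i,c_0H)$.* By continuity this is the only alternative. An optimal arm $b$ at $z$ lies outside $S$. Put $S'=S\cup\{b\}$. Then

$$\rho_{S'}(z)\ge\Gamma H,\qquad\max_{a\in S'}g_a(z)\le2(\Gamma H)^\beta,\qquad\operatorname{dist}(z,\mathcal X)\le\tfrac32c_0H\le c_0\Gamma H/2.$$

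Thus $z\in E_{S'}(\Gamma H)$. By the induction hypothesis, the union of these sets over $b$ is covered by $O(H^{\gamma-d}\log^{K-|S|}(e/r))$ cubes of radius $\Gamma H$. Each such cube is within $c_0H$ of only $O(1)$ of the points $x_i$.

This proves (13). Taking $|S|=2$ proves the lemma. ∎

### A.3 Proof of Lemma 5.2

Let $p$ be the number of features. Each feature is bounded by $1$ on $Q^+$, so $\det V\le(1+N)^p$. Each stored round multiplies $\det V$ by $1+\sigma_{a,Q}(X_i)^2>1+h^{2\beta}$. So at most $B_h=2p\,h^{-2\beta}\log(1+N)$ rounds are stored.

On $Q^+$, Taylor's formula gives $f_a=\phi_Q^\top\theta+\xi$ with $\|\theta\|_2\lesssim1$ and $|\xi|\lesssim h^\beta$. Write $\phi_i=\phi_Q(X_i)$ and $\eta_i=Y_i^{(a)}-f_a(X_i)$. With sums taken over stored rounds,

$$|\hat f_{a,Q}-f_a|\le\sigma_{a,Q}\Big(\Big\|\sum\phi_i\eta_i\Big\|_{V^{-1}}+\Big\|\sum\phi_i\xi(X_i)\Big\|_{V^{-1}}+\|\theta\|_2\Big)+|\xi|.$$

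The middle norm is at most $(\sum\xi(X_i)^2)^{1/2}\lesssim\sqrt{B_h}\,h^\beta\lesssim\sqrt{\log N}$.

The decision to store a round is made before its reward is seen, and $\eta_i$ is conditionally centered and $1/2$-sub-Gaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) therefore applies. It states that, with probability at least $1-\delta$, at all times,

$$\Big\|\sum\phi_i\eta_i\Big\|_{V^{-1}}^2\le\tfrac12\log\big(\sqrt{\det V}/\delta\big).$$

A union bound over the $O(N^{2d})$ regressions finishes the proof, for $C_0$ large. ∎

### A.4 Proof of Lemma 5.3

Let $I_i$ indicate that $X_i\in P$ and that round $i$ is stored by $(a,Q)$. Let $p_i=\mathbb E[I_i\mid\mathcal F_{i-1}]$. Since $\mathbb E[e^{-I_i}\mid\mathcal F_{i-1}]\le e^{-p_i/2}$, the process $\exp\sum(p_i/2-I_i)$ is a supermartingale. Also $\sum I_i\le B_h$.

Let $U$ be the unresolved set at the end of the block. By Markov's inequality, with probability at least $1-N^{-d-3}$,

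$$nP_X(P\cap U)\le\sum p_i\le2B_h+2(d+3)\log N.$$

For large $C_1$, this gives $P_X(P\cap U)\le\underline c\,t^d/2$. Hence $\sigma_{a,Q}^2\le h^{2\beta}$ on a set $E\subseteq P$ of Lebesgue measure at least $\underline c\,t^d/(2\bar c)$.

The Remez inequality of Brudnyi & Ganzburg (1973) states that a polynomial $q$ of degree $k$ on a convex body $P$ satisfies

$$\sup_P|q|\le(4d\,|P|/|E|)^k\sup_E|q|$$

for every measurable $E\subseteq P$ of positive measure. Apply it to the polynomial $\sigma_{a,Q}^2$. ∎

## B Proof of Theorems 3.2 and 4.2

**Step 1: the hard instances.** Let $h\le h_0$ for a small constant $h_0$, and put $\Delta=h^\beta$. Let $\lambda\le1/8$ be a small constant. Rewards are Bernoulli, and any arm not specified has mean zero.

Each family below is indexed by $\omega\in\{0,1\}^m$, where $m\asymp h^{\gamma-d}$. It has cubes $B_j=B(z_j,h/2)$ with disjoint interiors and cores $G_j\subseteq B_j$, with the following properties.

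- **(P1)** Flipping $\omega_j$ changes only $f_2$, only on $B_j$, and by at most $2\lambda\Delta$.
- **(P2)** $P_X(G_j)\asymp h^{d_\star}$, so that $\sum_jP_X(G_j)\asymp\Delta^\alpha$.
- **(P3)** On $G_j$, arm 2 loses $\gtrsim\Delta$ if $\omega_j=0$, and every other arm loses $\gtrsim\Delta$ if $\omega_j=1$.

In each family, Assumption 2.1 holds for small $\lambda$, because the bumps have height $O(\lambda h^\beta)$, width $h$, and disjoint supports.

*Family I, for $\alpha\beta\le1$.* This is the classical construction (Audibert & Tsybakov, 2007; Rigollet & Zeevi, 2010). Let $P_X$ be uniform, and take $m$ disjoint cubes $B_j\subseteq[0,1]^d$. Set

$$f_1=\tfrac12,\qquad f_2=\tfrac12+\lambda\Delta\sum_j(2\omega_j-1)\big(1-4\|x-z_j\|_2^2/h^2\big)_+^\beta.$$

The core $G_j$ is the Euclidean ball of radius $h/4$ around $z_j$. For $\delta<1/4$,

$$P_X(0<g\le\delta)\lesssim\Delta^\alpha\min\{1,(\delta/\Delta)^{1/\beta}\}\lesssim\delta^\alpha.$$

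*Family II, for $\alpha\beta>1$.* Here $\gamma=\max\{1,\alpha\}$. Write $x=(x_1,x')$ and put $w=h^{d_\star/d}$. Then $\Delta\le w$, and $w/h\to0$ as $h\to0$.

Let $M=\lfloor h^{-(d-\gamma)/(d-1)}\rfloor$ and $m=M^{d-1}$. Let $z_j=(0,z_j')$, where the $z'_j$ are the centers of the grid cells of side $h$ in $[0,Mh]^{d-1}$. For $d=1$, take $m=1$ and omit $x'$.

Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$, equals $0$ on $[1/2,\infty)$, and has negative derivative in between. Set

$$f_1=\tfrac12+\lambda(x_1-2w),\qquad f_3=\tfrac12,$$

$$f_2=\tfrac12+\lambda\Delta\Big(2\sum_j\omega_j\,\chi(|x_1|/h)\,\chi(\|x'-z_j'\|_2/h)-1\Big).$$

Let $P_X$ be uniform on the union of the cores and truncated cones

$$G_j=[0,w]\times B(z_j',w),\qquad T_j=\{x\in[0,1]^d:\ x_1\ge4w,\ |x'-z_j'|\le x_1\}.$$

Properties (P1)–(P3) are immediate. Moreover, for every $\omega$,

$$\text{if }x_1\ge4w,\text{ then arm 1 is optimal and }g_2\ge g\ge\lambda x_1/4.\tag{14}$$

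For $t<h/2$, only $G_j$ and $T_j$ meet $B_j\cap\{x_1\le t\}$. Since also $P_X(B_j)\lesssim h^d$,

$$P_X(B_j\cap\{x_1\le t\})\lesssim t^d\quad\text{for all }t\ge w.\tag{15}$$

We check Assumption 2.3. Each $T_j$ is convex, with diameter at most $1$ and volume $\gtrsim1$. By scaling about $x\in T_j$, the set $T_j\cap B(x,r)$ has volume $\gtrsim r^d$. For $x\in G_j$ and $r\le8w$, the set $G_j\cap B(x,r)$ has volume $\gtrsim r^d$. For $x\in G_j$ and $r>8w$, the cube $B(x,r)$ contains the cube of radius $r/2$ around $(4w,z_j')\in T_j$.

We check Assumption 2.2. We have $g\ge\lambda\Delta$ throughout the support, and the cores have total mass $O(\Delta^\alpha)$. Also,

$$P_X(4w\le x_1\le t)\lesssim\begin{cases}mt^d\lesssim t^\gamma,&t\le h,\\ t(Mh+t)^{d-1}\lesssim t^\gamma,&h\le t\le1.\end{cases}$$

Since $\gamma\ge\alpha$, these bounds and (14) give the margin condition.

*Family III, for $1/\beta<\alpha\le1$.* Use the rewards of Family II with $w=\Delta^\alpha$, and let $P_X$ be uniform on the cube. Take $G_j=[0,w/2]\times\{\|x'-z_j'\|_2\le h/4\}$. Then (P1)–(P3) and (14) hold, and

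$$P_X(B_j\cap\{x_1\le4w\})\lesssim wh^{d-1}=h^{d_\star}.$$

For small $h$, both $f_1-f_2$ and $f_1-f_3$ have $x_1$-derivative at least $\lambda/2$. The sets where they are within $\delta$ of zero therefore have measure $O(\delta)$. Arm 2 or 3 can be optimal only where $x_1\le3w$. In that slab $f_2-f_3$ depends only on $x'$, and $\chi$ crosses $1/2$ with nonzero derivative. So the part of the slab with $|f_2-f_3|\le\delta$ has measure $O(w\min\{1,\delta/\Delta\})=O(\delta^\alpha)$. This proves the margin condition.

When $\alpha=1$, we may drop arm 3 and take $f_1=\frac12+\lambda x_1$. The same properties then hold with two arms.

**Step 2: reduction to testing.** Consider any design; a fixed logging policy is a special case. Let $n_j$ count the plays of arm 2 in $B_j$. Let $\bar n$ be the average of $\mathbb E_\omega n_j$ over all pairs $(j,\omega)$ with $\omega_j=0$.

For such a pair, let $\omega'$ be $\omega$ with coordinate $j$ flipped. By (P1) and the chain rule,

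$$\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim\Delta^2\,\mathbb E_\omega n_j.$$

For an independent $X\sim P_X(\cdot\mid G_j)$, the Bretagnolle–Huber inequality gives

$$\mathbb P_\omega(\hat\pi(X)=2)+\mathbb P_{\omega'}(\hat\pi(X)\ne2)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\omega,\mathbb P_{\omega'})}.$$

Averaging over the pairs, and using (P2), (P3) and Jensen's inequality, we obtain

$$\max_\omega\mathrm{SubOpt}\gtrsim\Delta^{1+\alpha}\exp(-C\Delta^2\bar n).\tag{16}$$

**Step 3: proof of Theorem 3.2.** Choose

$$\Delta=\min\big\{h_0^\beta,\ \varepsilon_\star(N/C^\star),\ \varepsilon_\psi/(2\sqrt{\log N})\big\}.$$

In Family I, let $\mu(2\mid x)=1/C^\star$ everywhere. In Families II and III, let

$$\mu(2\mid x)=\begin{cases}1/C^\star,&x_1\le4w,\\ \psi(\lambda x_1/4),&x_1>4w.\end{cases}$$

Split the remaining probability equally among the other arms. Each receives at least $1/K\ge1/C^\star$. By (14), this policy has coverage $(C^\star,\psi)$ for every $\omega$. Neither the policy nor $P_X$ depends on $\omega$.

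In Family I, and in Family III with $\psi\equiv0$, we have $\bar n\lesssim(N/C^\star)h^{d_\star}\le\Delta^{-2}$.

In Family II, split $B_j$ into dyadic layers in $x_1$ and use (15). This gives

$$\bar n\lesssim\frac N{C^\star}h^{d_\star}+\sum_{t=4w,\,8w,\,\dots\,\le h}N\psi(\lambda t/4)\,t^d.$$

For any $s\le h$ we have $s^\beta\le\Delta\le\varepsilon_\psi/2$. The definition of $\varepsilon_\psi$ then implies

$$N\psi(s)s^d\le4\varepsilon_\psi^{-2}\le\Delta^{-2}/\log N.$$

The sum has $O(\log N)$ terms, so again $\bar n\lesssim\Delta^{-2}$. In all cases, (16) gives $\max_\omega\mathrm{SubOpt}\gtrsim\Delta^{1+\alpha}$. ∎

**Step 4: proof of Theorem 4.2.** Use Family II with $\Delta=C_4\varepsilon$. If the constant $C_4$ is large, then (16) and the assumed guarantee force

$$\bar n\ge c_2\Delta^{-2}$$

for a constant $c_2>0$. Since $\bar n\le N\max_jP_X(B_j)\lesssim Nh^d$, we get $\varepsilon\gtrsim\varepsilon_0$.

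Put $t=c_3(N\Delta^2)^{-1/d}$ for a small constant $c_3$. If $\varepsilon\le c\,\varepsilon_\star$ with $c$ small enough, then $t\ge4w$. By (15) and the choice of $c_3$, the expected number of contexts in $B_j\cap\{x_1\le t\}$ is at most $c_2\Delta^{-2}/2$.

On average over the pairs $(j,\omega)$ with $\omega_j=0$, at least $c_2\Delta^{-2}/2$ plays of arm 2 in $B_j$ therefore have $x_1>t$. By (14), each of them costs at least $\lambda t/4$. Summing over $j$ and averaging over $\omega$ gives

$$\max_\omega\mathrm{Reg}\gtrsim m\,\Delta^{-2}\,t\asymp\varepsilon^{-2-(d-\gamma)/\beta}(N\varepsilon^2)^{-1/d}=\Lambda(\varepsilon).\qquad∎$$
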